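# Local Steps Provably Help Gradient-Corrected Federated Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) spends local computation to save communication, and gradient correction is meant to keep that computation useful on heterogeneous data. The theory of `FAdamGC` (Chen et al., 2025) does not show such a saving. Its bound needs bounded gradients, contains the term $L\mathcal F/T$ of one gradient step per round, and eventually grows with the number $K$ of local steps. We propose `FAdamAC`, which keeps private Adam moments and pre-estimation correction but rebuilds the tracking terms. Under smoothness and bounded variance alone, it retains linear speedup, and no term of its bound grows with $K$. For large $K$, the smoothness constant $L$ disappears from the round complexity and is replaced by $(1+\sqrt n/S)\delta$. Here $S$ of $n$ clients participate per round, and $\delta\le 2L$ measures how much client curvatures differ. For fixed Adam hyperparameters and $S\ge\sqrt n$, the rate is optimal among zero-respecting methods, up to a logarithm of $S$ in one term.

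## 1 Introduction

In FL, clients take many optimizer steps between communications, increasingly with Adam (Kingma & Ba, 2015). On heterogeneous data these steps drift toward local optima. Chen et al. (2025) address this with `FAdamGC`, which adds a control variate to each gradient before it enters the Adam moments. Their main result, Theorem 5.4, states that after $T$ rounds the average squared gradient norm is

$$\mathcal O\left(\sqrt{\frac{L\mathcal F\sigma^2}{SKT}}+\frac{L\mathcal F}{T}+\frac{KG^6}{\epsilon^2T}+\frac{K(\sigma^2+(1+\epsilon^2)G^2)}{\epsilon^2T}\right).\tag{1}$$

Here $\mathcal F$ is the initial gap, $\sigma^2$ the noise variance, $G$ a bound on stochastic gradients, and $\epsilon$ the Adam stabilizer.

The local step size behind (1) is $\mathcal O(1/T)$. Clients therefore barely move, and their $K$ steps act as a minibatch. The term $L\mathcal F/T$ remains even for identical clients with exact gradients. This leads to two questions:

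1. *Can corrected local Adam steps **reduce the number of rounds** below that of minibatch methods when clients never share their moments?*
2. *Can one guarantee combine this gain with **linear speedup and partial participation**, without bounded gradients?*

**Key Challenges.** Private second moments send even identical clients along different paths, so arguments that keep local models near their average do not apply. The preconditioner is also correlated with the noise in the momentum, an effect usually controlled through $G$. Finally, trackers recorded at different models create errors proportional to $L$, however similar the clients are.

**Our Contributions.** We answer both questions positively.

- We design `FAdamAC`, whose tracking error depends on the dissimilarity $\delta$ and not on $L$ (Sec. 4).
- We prove a rate with the leading term of (1), without its last two terms, and with an optimization term that falls to $(1+\sqrt n/S)\delta\mathcal F/T$ as $K$ grows. It holds for all $\beta_1,\beta_2\in[0,1)$ and does not depend on the dimension (Theorem 5.3).
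- We show that known hard instances nearly match this rate when $S\ge\sqrt n$ (Proposition 5.4).

## 2 Related Works

**Client-Drift Compensation in FL.** `SCAFFOLD` (Karimireddy et al., 2020) gains from local steps on weakly convex quadratics with similar Hessians. Luo et al. (2025) extend this beyond quadratics under full participation. Tovmasyan et al. (2026) give sharp rates for `SCAFFOLD` under Hessian similarity and also study a variant with client selection. `SCAFFOLD-M` (Cheng et al., 2024) handles partial participation and bounded variance, but its optimization term does not improve with $K$.

Viewing corrected steps as descent on a surrogate of the global loss goes back to `DANE` (Shamir et al., 2014). Murata & Suzuki (2021) and Patel et al. (2022) obtain non-convex rates governed by $\delta$ by continuing from a single client's model, a device we also use. Their stochastic results need smooth sample gradients, which we do not assume. With exact gradients, a $\sqrt n\,\delta$ dependence under client sampling appears in Mishchenko et al. (2023) and Jiang et al. (2025).

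**Adaptive Optimizers.** The closest work is Chen et al. (2025). Its later version proves an $\mathcal O(\sqrt{\log T/T})$ rate for a family of Adam-type clients. `PAdaMFed` (Yan et al., 2025), `NBCLT` (Pan et al., 2026) and `AdaFed` (Wang et al., 2026) focus on removing tuning and use local steps that shrink with the number of rounds. `Mime` (Karimireddy et al., 2021) freezes shared optimizer statistics during each round. Cheng & Glasgow (2024) show that clipped Local Adam can beat minibatch Adam, for homogeneous clients with synchronized moments under weak convexity. We know of no earlier such gain for heterogeneous clients with private Adam moments.

## 3 Background and Preliminaries

**System Model.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^{(1)}$ with $f(x^{(1)})-\inf f\le\mathcal F$, where $\mathcal F>0$. In each round, $S$ clients are drawn uniformly without replacement, independently of the past. As in `FAdamGC`, the gradients $\nabla f_i(x^{(1)})$ are available for initialization. We write $\mathcal G_i(x)$ for the average of $K$ fresh stochastic gradients of $f_i$ at $x$.

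**Gradient Correction with Adam.** A `FAdamGC` client feeds $g+y-y_i$ into its moments, where $g$ is its stochastic gradient. It divides by the square root of a running maximum of the second moment, as in AMSGrad (Reddi et al., 2018). The tracker $y_i$ averages the gradients along an earlier local path of client $i$, and $y$ is the mean of all trackers.

## 4 Design of FAdamAC

### 4.1 Motivation and Challenges

**What Should the Correction Achieve?** At a server model $x$, the ideal corrected gradient is $\nabla f_i(z)+\nabla f(x)-\nabla f_i(x)$. If $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, this differs from $\nabla f(z)$ by at most $\delta\|z-x\|$. A client can then make progress on $f$ over a long path, whatever its preconditioner.

**Problem with Stored Gradients.** Take two identical clients whose trackers are $\nabla f(x')$ and $\nabla f(x'')$. The ideal correction is zero, yet the first client adds $\frac12(\nabla f(x'')-\nabla f(x'))$. This can have norm $\frac L2\|x'-x''\|$, so long local paths are penalized through $L$.

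### 4.2 Federated Adam with Anchored Correction (FAdamAC)

**Key Idea.** Clients store estimates $h_i$ of the slowly varying differences $\nabla f_i-\nabla f$. The server maintains an estimate $Y$ of $\nabla f(w)$ at an occasionally moved anchor $w$, and transports it to the current model to obtain $y$. Each training client measures $y_i$ at that same model.

**Algorithm 1: `FAdamAC`**

**Input:** rounds $T$, integer $b\ge12$, weight $\alpha\in(0,1]$, step size $\eta_l$, decays $\beta_1,\beta_2$, stabilizer $\epsilon>0$, cap $V>0$, number of training clients $S'\in\{1,\dots,S\}$.

Set $M=\lfloor T/(3b)\rfloor$, $B=bS$, $p=\lceil\sqrt{n/B}\rceil$ and $\pi=1-(1-S/n)^{pb}$.

Initialize $w=x^{(1)}$, $Y=\nabla f(w)$, $h_i=\nabla f_i(w)-Y$ and $v_i=\hat v_i=0$. The server maintains $\bar h=\frac1n\sum_ih_i$.

For $t=1,\dots,M$:

1. **Anchor rounds** (only if $t>1$ and $p$ divides $t-1$).
   - For $pb$ rounds, each sampled client reports $\mathcal G_i(x^{(t)})-(1-\pi)\mathcal G_i(w)-\pi h_i$.
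   - At its first visit in these rounds, it also forms $h_i^+=\mathcal G_i(w)-Y$ and uploads $h_i^+-h_i$.
   - Afterwards, set $Y\leftarrow(1-\pi)Y+\pi\bar h+(\text{mean report})$. Then set $w\leftarrow x^{(t)}$, and $h_i\leftarrow h_i^+$ for visited clients.
2. **Probe rounds.** For $b$ rounds, each sampled client reports $\mathcal G_i(x^{(t)})-\mathcal G_i(w)$. Set $y^{(t)}=Y+(\text{mean report})$.
3. **Training round.** Each of $S'$ sampled clients sets $y_i=\mathcal G_i(x^{(t)})$, $x_i^{(t,1)}=x^{(t)}$ and $m_i=0$. For $k=1,\dots,K$, it draws a stochastic gradient $g$ at $x_i^{(t,k)}$ and computes, coordinatewise,
$$\begin{aligned}
\hat g&=y^{(t)}+\alpha(g-y_i),& m_i&\leftarrow\beta_1m_i+(1-\beta_1)\hat g,\\
v_i&\leftarrow\beta_2v_i+(1-\beta_2)\hat g\odot\hat g,& \hat v_i&\leftarrow\min\{V^2,\max(\hat v_i,v_i)\},\\
x_i^{(t,k+1)}&=x_i^{(t,k)}-\eta_l\,m_i/(\sqrt{\hat v_i}+\epsilon).
\end{aligned}$$
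4. **Aggregation.** Let $x^{(t+1)}$ be the mean of the $S'$ models $x_i^{(t,K+1)}$.

**Output:** a uniformly random local iterate $\hat x=x_i^{(t,k)}$ with $k\le K$, or $x^{(1)}$ if $M=0$.

**Cost.** All three kinds of rounds count toward the budget, and there are at most $3bM\le T$ of them. Per round, a client computes at most $2K$ stochastic gradients and exchanges at most five vectors. Both are within a factor of two of `FAdamGC`, for every level of selective tracking.

**Origin of the Components.** Step 1 adapts the recursion of `ZeroSARAH` (Li et al., 2021) to stored differences. Placing step 2 on top of it is nested variance reduction (Zhou et al., 2018). Evaluating $y_i$ at the server model follows Option I of `SCAFFOLD`, and the weight $\alpha$ follows `SCAFFOLD-M`. The cap is in the spirit of `AdaBound` (Luo et al., 2019).

If stochastic gradients are bounded by $G$, the cap is unnecessary. Projecting $y^{(t)}$ onto the ball of radius $G$ cannot increase its error and gives $\|\hat g\|\le3G$, so $V=3G$ never binds. With $\alpha=1$, the local recursion is then that of `FAdamGC`.

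## 5 Convergence Analysis

All proofs are in Appendices A to C.

**Assumption 5.1** (Smoothness and Noise). Each $f_i$ is $L$-smooth. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Different calls use independent samples.

We use two further constants:

- $\delta\in[0,2L]$ is such that every $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.
- $\rho\in[0,L]$ is such that $f+\frac\rho2\|\cdot\|^2$ is convex.

These are not extra assumptions, since $\delta=2L$ and $\rho=L$ are always valid. The heterogeneity $\|\nabla f_i-\nabla f\|$ may be unbounded. Put $\rho'=\rho$ if $S'>1$ and $\rho'=0$ if $S'=1$. Let $\chi=1+V/\epsilon$.

We begin with a bound for all admissible parameters.

**Theorem 5.2.** *Under Assumption 5.1, let $\beta_1,\beta_2\in[0,1)$ and $M\ge1$. Suppose that $\lambda:=K\eta_l/\epsilon$ satisfies*

$$\lambda\le\frac1{200\Lambda},\qquad \Lambda:=\frac LK+(1-\alpha)L+\rho'+\Big(1+\frac{\sqrt n}{B}\Big)\delta .$$

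*Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{12\chi}{1-\beta_1}\left[\frac{\mathcal F}{\lambda M}+\frac{306\sigma^2}{KB}+\frac{30\chi\alpha^2\sigma^2(1+48L\lambda)}{(1-\beta_1)^2K}\right].\tag{2}$$

**Novelty in the Proof.** We never compare the trajectories of two clients. Each client is shown to decrease $f$ on its own. The only properties of the preconditioner that we use are that it is diagonal, bounded above and below, and nonincreasing within a round.

Summation by parts then bounds any sum of preconditioned noise by the largest partial sum of the unpreconditioned noise, regardless of their correlation. We apply this on windows of about $\epsilon/(L\eta_l)$ steps. This gives the noise term of SGD, up to factors of $\chi$ and $1-\beta_1$, with no gradient bound or burn-in. Time windows are classical in stochastic approximation; see Qiu et al. (2024) for momentum SGD. Our energy inequality for the momentum is of the kind used by Barakat & Bianchi (2020).

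Choosing $b$, $\alpha$ and $\eta_l$ gives the main result.

**Theorem 5.3.** *Under Assumption 5.1, fix any $\beta_1,\beta_2\in[0,1)$, $\epsilon,V>0$, $1\le S'\le S\le n$, $K\ge1$ and $T\ge36$. With $b,\alpha,\eta_l$ as in Appendix B and an absolute constant $C$,*

$$\begin{aligned}
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{C\chi}{(1-\beta_1)^3}\Bigg[&\sqrt{\frac{L\mathcal F\sigma^2}{SKT}}+\frac{L\mathcal F}{KT}+\Big(1+\frac{\sqrt n}S\Big)\frac{\delta\mathcal F}T\\
&+\min\left\{\frac{L\mathcal F}T,\ \sqrt{\frac{\chi L\mathcal F\sigma^2}{KT}}+\frac{\rho'\mathcal F}T\right\}\Bigg].
\end{aligned}\tag{3}$$

**Remark (Comparison).** Treat $\chi$ and $\beta_1$ as constants.

- In the worst case $\delta=2L$, the rate is $\sqrt{L\mathcal F\sigma^2/(SKT)}+(1+\sqrt n/S)L\mathcal F/T$. For $S\ge\sqrt n$, this is (1) without its last two terms and without bounded gradients.
- Let $S'=1$ and $K\ge(L/\delta)(1+\sigma^2/\gamma^2)$. Then $\mathcal O(1+(1+\sqrt n/S)\delta\mathcal F/\gamma^2)$ rounds give $\mathbb E\|\nabla f(\hat x)\|^2\le\gamma^2$. Bound (1) needs order $L\mathcal F/\gamma^2$ rounds for every $K$, as does any method that queries one point per round (Carmon et al., 2020). The ratio $L/\delta$ can be arbitrarily large.
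- This gain is obtained with the undamped correction $\alpha=1$ and server step size one. Averaging all $S$ local models costs an additional $\rho\mathcal F/T$.

Table 1: Rates for the squared gradient norm, with $\Sigma=\sqrt{L\mathcal F\sigma^2/(SKT)}$ and $\chi,\beta_1$ fixed. Luo et al. (2025) need only a mean-square version of $\delta$.

| Algorithm | Rate | Conditions |
|---|---|---|
| `FAdamGC`, as stated | $\Sigma+\frac{L\mathcal F}T+\frac{K(G^6+\sigma^2+(1+\epsilon^2)G^2)}{\epsilon^2T}$ | bounded gradients |
| `SCAFFOLD-M` | $\Sigma+(1+\frac{n^{2/3}}S)\frac{L\mathcal F}T$ | non-adaptive |
| `SCAFFOLD` (Luo et al., 2025) | $\Sigma+(\frac LK+\sqrt{L\delta}+\rho)\frac{\mathcal F}T+(\frac{L\mathcal F\sigma}{\sqrt KT})^{2/3}$ | non-adaptive, $S=n$ |
| `FAdamAC`, $S'=1$ | $\Sigma+(\frac LK+\delta+\frac{\sqrt n\delta}S)\frac{\mathcal F}T+\min\{\frac{L\mathcal F}T,\sqrt S\,\Sigma\}$ | none |

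We next ask how much room is left. Call a method started at $0$ *zero-respecting* if its queries and output use only coordinates that were nonzero in gradients already available. These are the initial gradients, all answers from earlier rounds, and the querying client's own answers in the current round. `FAdamGC` and `FAdamAC` are both zero-respecting.

**Proposition 5.4.** *Let $n\ge2$, $\sigma>0$ and $0<\delta\le2L$. Consider a zero-respecting method with $T$ rounds, $S$ clients per round and $K$ gradient calls per client. There is an instance satisfying Assumption 5.1, with dissimilarity at most $\delta$ and gap at most $\mathcal F$, on which*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\left\{L\mathcal F,\ \Sigma+\frac{L\mathcal F}{KT}+\frac{\delta\mathcal F}T+\min\Big\{\frac{L\mathcal F}{T\ln(eS)},\sqrt S\,\Sigma\Big\}\right\}$$

*for an absolute constant $c>0$.*

Returning $x^{(1)}$ always achieves $2L\mathcal F$. So for $S'=1$, $S\ge\sqrt n$ and fixed $\chi,\beta_1$, the upper and lower bounds differ only by the factor $\ln(eS)$ in one term.

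**Remark (Scope).** Theorem 5.3 concerns a modified algorithm and a random local iterate, and its parameters use the problem constants. The factor $\chi$ is large when $\epsilon\ll V$. Bound (1) displays no such factor on its first two terms, although inequality (23) in its proof carries factors $G+\epsilon$ and $\epsilon^{-2}$.

For $S<\sqrt n$, our bound has a participation term that (1) lacks, and we do not prove that term optimal.

We use (1) only as a benchmark. Its printed condition $\eta_g\eta_l=\mathcal O(1/T)$, with $\eta_g$ the server step size, bounds the total distance travelled independently of $T$. It would therefore need amending to cover distant stationary points.

## 6 Conclusion

Corrected local Adam steps can save communication on heterogeneous data while all moments stay private. With anchored tracking, the method keeps linear speedup under bounded variance, and its round complexity for large $K$ is governed by client dissimilarity. It remains open whether the original trackers of `FAdamGC` admit such a gain and whether the factor $\sqrt n/S$ is necessary. We have not evaluated the method empirically.

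# Appendix

## A Theoretical Analysis for FAdamAC (Theorem 5.2)

We use the notation

$$\theta=1-\beta_1,\qquad \eta=\frac{\eta_l}{\epsilon}=\frac\lambda K,\qquad e^{(t)}=y^{(t)}-\nabla f(x^{(t)}),$$

$$X=\sum_{t=1}^M\mathbb E\|x^{(t+1)}-x^{(t)}\|^2,\qquad \Xi=\frac{30\chi\alpha^2\sigma^2(1+48L\lambda)}{\theta^2K}.$$

Let $R_i=\max_{k\le K+1}\|x_i^{(t,k)}-x^{(t)}\|$. Let $\Gamma_t$ be the expected average of $\|\nabla f(x_i^{(t,k)})\|^2$ over the training clients and $k\le K$. All iterates have finite second moments, because gradients are Lipschitz and the Adam denominator is at least $\epsilon$.

*Proof.* Convexity of $f+\frac\rho2\|\cdot-x^{(t)}\|^2$ gives

$$f(x^{(t+1)})\le\frac1{S'}\sum_i\Big(f(x_i^{(t,K+1)})+\frac{\rho'}2R_i^2\Big),$$

and this is an identity when $S'=1$. We also have $\|x^{(t+1)}-x^{(t)}\|^2\le\frac1{S'}\sum_iR_i^2$ and $\rho'/2\le1/(32\lambda)$. Lemma A.1 below therefore yields

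$$\mathbb Ef(x^{(t+1)})-\mathbb Ef(x^{(t)})\le-\frac{\theta\lambda}{12\chi}\Gamma_t-\frac{\mathbb E\|x^{(t+1)}-x^{(t)}\|^2}{32\lambda}+9\lambda\,\mathbb E\|e^{(t)}\|^2+\lambda\Xi .$$

Sum over $t$ and apply Lemma A.2:

$$\frac{\theta\lambda}{12\chi}\sum_{t=1}^M\Gamma_t\le\mathcal F+\Big(513\lambda\Lambda^2-\frac1{32\lambda}\Big)X+\lambda M\Big(\frac{306\sigma^2}{KB}+\Xi\Big).$$

The coefficient of $X$ is negative because $\lambda\Lambda\le1/200$. Dividing by $\theta\lambda M/(12\chi)$ proves (2). $\square$

**Lemma A.1** (Descent of One Client). *Under the conditions of Theorem 5.2, condition on the history before training round $t$ and on its clients. Each training client satisfies*

$$\mathbb Ef(x_i^{(t,K+1)})-f(x^{(t)})\le-\frac{\theta\eta}{12\chi}\sum_{k=1}^K\mathbb E\|\nabla f(x_i^{(t,k)})\|^2-\frac{\mathbb ER_i^2}{16\lambda}+9\lambda\|e^{(t)}\|^2+\lambda\Xi .$$

*Proof.* Write $x=x^{(t)}$, $z_k=x_i^{(t,k)}$ and $R=R_i$. Define the $L$-smooth surrogate

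$$\varphi(z)=\alpha f_i(z)+\langle y^{(t)}-\alpha y_i,z\rangle .$$

The $k$-th corrected gradient is $a_k+\xi_k$. Here $a_k=\nabla\varphi(z_k)$, and the $\xi_k$ are martingale differences with $\mathbb E\|\xi_k\|^2\le\alpha^2\sigma^2$. Split the momentum into

$$\mu_k=\beta_1\mu_{k-1}+\theta a_k,\qquad \nu_k=\beta_1\nu_{k-1}+\theta\xi_k,\qquad\mu_0=\nu_0=0 .$$

Let $P_k=\operatorname{diag}(\epsilon/(\sqrt{\hat v_i}+\epsilon))$, with $\hat v_i$ as used in step $k$. Then

$$z_{k+1}=z_k-\eta P_k(\mu_k+\nu_k),\qquad I\succeq P_1\succeq\dots\succeq P_K\succeq I/\chi .$$

Put $A=\sum_k\|a_k\|^2$ and $U=\sum_k\|P_k\mu_k\|^2$. For an interval $W$ of steps, $A_W$ and $U_W$ denote the same sums over $W$.

**Step 1: the signal.** Write $\|u\|_P^2=\langle u,Pu\rangle$. Taking squared $P_k$-norms in $\beta_1\mu_{k-1}=\mu_k-\theta a_k$ gives

$$2\theta\langle a_k,P_k\mu_k\rangle=\|\mu_k\|_{P_k}^2-\beta_1^2\|\mu_{k-1}\|_{P_k}^2+\theta^2\|a_k\|_{P_k}^2 .$$

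Sum over $k$, using $P_k\preceq P_{k-1}$, $1-\beta_1^2\ge\theta$ and $P_k^2\preceq P_k$. On every sample path,

$$\sum_{k=1}^K\langle a_k,P_k\mu_k\rangle\ge\frac U2+\frac{\theta A}{2\chi}.\tag{4}$$

**Step 2: the noise.** For $W=\{k_0,\dots,k_1\}$, let $Z_W$ be the vector with coordinates $\max_{r\in W}|\sum_{k=k_0}^r\nu_{k,j}|$. Each diagonal entry of $P_k$ is nonincreasing in $k$ and lies in $[0,1]$. Summation by parts in each coordinate thus gives

$$\Big\|\sum_{k=k_0}^rP_k\nu_k\Big\|\le\|Z_W\|\qquad\text{for all }r\in W.\tag{5}$$

Unrolling the recursion for $\nu_k$,

$$\sum_{k=k_0}^r\nu_k=\Big(\sum_{u=1}^{r-k_0+1}\beta_1^u\Big)\nu_{k_0-1}+\theta\sum_{u=0}^{r-k_0}\beta_1^u\sum_{k=k_0}^{r-u}\xi_k .$$

Hence $Z_{W,j}\le|\nu_{k_0-1,j}|/\theta+\max_{r\in W}|\sum_{k=k_0}^r\xi_{k,j}|$. Orthogonality of the $\xi_k$ gives $\mathbb E\|\nu_k\|^2\le\theta\alpha^2\sigma^2$. Apply Doob's $L^2$ inequality in each coordinate and add over coordinates:

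$$\mathbb E\|Z_W\|^2\le\frac{2\alpha^2\sigma^2}\theta+8|W|\alpha^2\sigma^2\le\frac{10|W|\alpha^2\sigma^2}\theta.\tag{6}$$

For the full interval $[K]$, we have $\nu_0=0$, so $\mathbb E\|Z_{[K]}\|^2\le4K\alpha^2\sigma^2$. By (5), $R^2\le2\eta^2KU+2\eta^2\|Z_{[K]}\|^2$. Therefore

$$\frac\eta4\,\mathbb EU\ge\frac{\mathbb ER^2}{8\lambda}-\frac{\lambda\alpha^2\sigma^2}K.\tag{7}$$

**Step 3: descent on windows.** Let $\ell=\min\{K,\lfloor1/(24L\eta)\rfloor\}$. Since $L\eta\le1/200$, we have

$$\ell\ge1,\qquad L\eta\ell\le\frac1{24},\qquad \frac1K\le\frac1\ell\le\frac{1+48L\lambda}K.$$

Partition $[K]$ into intervals with lengths in $[\ell,2\ell)$. For one such interval $W=\{k_0,\dots,k_1\}$, set

$$r_W=\eta\Big(\sum_{k\in W}\|P_k\mu_k\|+\|Z_W\|\Big).$$

By (5), $\|z_k-z_{k_0}\|\le r_W$ for $k_0\le k\le k_1+1$. It follows that $\|a_k-a_{k_0}\|\le Lr_W$ on $W$, and so $\|a_{k_0}\|\le\sqrt{A_W/\ell}+Lr_W$. Applying smoothness once across the whole window,

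$$\begin{aligned}
\varphi(z_{k_1+1})-\varphi(z_{k_0})&\le-\eta\sum_{k\in W}\langle a_{k_0},P_k\mu_k\rangle+\eta\|a_{k_0}\|\|Z_W\|+\frac L2r_W^2\\
&\le-\eta\sum_{k\in W}\langle a_k,P_k\mu_k\rangle+\eta\sqrt{A_W/\ell}\,\|Z_W\|+\frac{3L}2r_W^2 .
\end{aligned}$$

The last two terms are controlled by

$$\sqrt{A_W/\ell}\,\|Z_W\|\le\frac{\theta A_W}{4\chi}+\frac{\chi\|Z_W\|^2}{\theta\ell},$$

$$\frac{3L}2r_W^2\le6L\eta^2\ell U_W+3L\eta^2\|Z_W\|^2\le\frac{\eta U_W}4+\frac{\eta\|Z_W\|^2}{8\ell}.$$

Summing over windows and using (4),

$$\varphi(z_{K+1})-\varphi(x)\le-\frac{\eta U}4-\frac{\eta\theta A}{4\chi}+\frac{2\chi\eta}{\theta\ell}\sum_W\|Z_W\|^2 .$$

Taking expectations and inserting (6) and (7),

$$\mathbb E[\varphi(z_{K+1})-\varphi(x)]\le-\frac{\mathbb ER^2}{8\lambda}-\frac{\eta\theta\,\mathbb EA}{4\chi}+\frac{21\lambda\chi\alpha^2\sigma^2}{\theta^2\ell}.\tag{8}$$

**Step 4: from the surrogate to $f$.** Up to a linear function, $\varphi-f$ equals $\alpha(f_i-f)-(1-\alpha)f$. Its gradient is therefore Lipschitz with constant $\delta_\alpha=\alpha\delta+(1-\alpha)L$, and $\lambda\delta_\alpha\le1/32$. At $x$, this gradient is $e'=e^{(t)}+\alpha(\nabla f_i(x)-y_i)$, with

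$$\mathbb E\|e'\|^2\le\|e^{(t)}\|^2+\alpha^2\sigma^2/K.$$

Using $\|e'\|R\le8\lambda\|e'\|^2+R^2/(32\lambda)$ and $\delta_\alpha R^2/2\le R^2/(64\lambda)$,

$$f(z_{K+1})-f(x)\le\varphi(z_{K+1})-\varphi(x)+8\lambda\|e'\|^2+\frac{3R^2}{64\lambda}.\tag{9}$$

Moreover, $\|\nabla f(z_k)\|^2\le3(\|a_k\|^2+\|e'\|^2+\delta_\alpha^2R^2)$. Since $\theta/\chi\le1$,

$$-\frac{\eta\theta A}{4\chi}\le-\frac{\eta\theta}{12\chi}\sum_k\|\nabla f(z_k)\|^2+\frac\lambda4\|e'\|^2+\frac{R^2}{4096\lambda}.\tag{10}$$

Combine (8), (9) and (10). The coefficient of $\mathbb ER^2/\lambda$ is $-\frac18+\frac3{64}+\frac1{4096}\le-\frac1{16}$. The coefficient of $\lambda\|e^{(t)}\|^2$ is at most $9$. The noise terms total at most $30\lambda\chi\alpha^2\sigma^2/(\theta^2\ell)\le\lambda\Xi$. $\square$

**Lemma A.2** (Tracking Error). *Under Assumption 5.1,*

$$\sum_{t=1}^M\mathbb E\|e^{(t)}\|^2\le57\Big(1+\frac{\sqrt n}B\Big)^2\delta^2X+\frac{34M\sigma^2}{KB}.$$

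*Proof.* Put $s^2=\sigma^2/K$ and $u_i=\nabla f_i-\nabla f$.

We use one sampling fact. Fix vectors $c_1,\dots,c_n$. Over $r$ rounds, let each sampled client report $c_i$ plus fresh centered noise of variance at most $2s^2$. The mean report is unbiased for $\frac1n\sum_ic_i$. For every vector $c$, its variance is at most

$$\frac1{rS}\Big(\frac1n\sum_i\|c_i-c\|^2+2s^2\Big).\tag{11}$$

This holds because rounds are independent and sampling without replacement does not increase variance.

**Step 1: the anchors.** Let $J=\lfloor(M-1)/p\rfloor$ and $w_j=x^{(jp+1)}$ for $0\le j\le J$. Let $Y_j$ and $h_{i,j}$ be the values held while the anchor is $w_j$. Define

$$E_j=\mathbb E\|Y_j-\nabla f(w_j)\|^2,\quad H_j=\frac1n\sum_i\mathbb E\|h_{i,j}-u_i(w_j)\|^2,\quad D_j=\delta^2\,\mathbb E\|w_{j+1}-w_j\|^2 .$$

Initially $E_0=H_0=0$.

Condition on the history before the anchor rounds that move $w_j$ to $w_{j+1}$. Both points are then fixed. The conditional mean of $Y_{j+1}-\nabla f(w_{j+1})$ is $(1-\pi)(Y_j-\nabla f(w_j))$. Apply (11) with $c=\nabla f(w_{j+1})-(1-\pi)\nabla f(w_j)$, for which

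$$c_i-c=u_i(w_{j+1})-u_i(w_j)+\pi\big(u_i(w_j)-h_{i,j}\big).$$

This gives

$$E_{j+1}\le(1-\pi)E_j+\frac2{pB}\big(D_j+\pi^2H_j+s^2\big).\tag{12}$$

Each client is visited in these rounds with probability $\pi$. If it is, $h_{i,j+1}-u_i(w_j)$ equals $\nabla f(w_j)-Y_j$ plus centered noise of variance at most $s^2$. Young's inequality then gives

$$\begin{aligned}
H_{j+1}&\le\Big(1+\frac\pi2\Big)\big[(1-\pi)H_j+\pi(E_j+s^2)\big]+\Big(1+\frac2\pi\Big)D_j\\
&\le\Big(1-\frac\pi2\Big)H_j+\frac{3\pi}2(E_j+s^2)+\frac3\pi D_j .
\end{aligned}\tag{13}$$

Let $E=\sum_{j\le J}E_j$, $H=\sum_{j\le J}H_j$ and $D=\sum_{j<J}D_j$. Summing (13) yields $H\le3E+3Js^2+6D/\pi^2$. Summing (12) and substituting,

$$\pi E\le\frac2{pB}\big(7D+3\pi^2E+4Js^2\big).$$

Since $pB\ge12$, the $E$ term on the right is at most $\pi E/2$. Also,

$$\pi\ge1-e^{-pB/n}\ge\tfrac12\min\{1,pB/n\}.$$

Together with $p^2B\ge n$, this gives $\pi pB\ge B/2$. Hence $E\le(56D+32Js^2)/B$.

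**Step 2: the probes.** If iteration $t$ uses anchor $w_j$, then (11) gives

$$\mathbb E\|e^{(t)}\|^2\le E_j+\frac{\delta^2\,\mathbb E\|x^{(t)}-w_j\|^2+2s^2}B .$$

Each anchor serves at most $p$ iterations. By Cauchy–Schwarz, $D\le\delta^2pX$, and the expected squared distances to the anchors sum to at most $p^2X$. Using $pJ\le M$,

$$\sum_t\mathbb E\|e^{(t)}\|^2\le pE+\frac{\delta^2p^2X+2Ms^2}B\le\frac{57\delta^2p^2X+34Ms^2}B .$$

Finally, $p/\sqrt B\le1+\sqrt n/B$. $\square$

## B Choice of Parameters (Theorem 5.3)

Below, $\lesssim$ hides absolute constants. If $M\ge1$, then $M\ge T/(6b)$. In both cases we specify $\lambda$ and set $\eta_l=\epsilon\lambda/K$.

**Case 1: the first entry attains the minimum in (3).** Choose

$$b=12+\left\lceil\sqrt{\frac{\sigma^2T}{SKL\mathcal F}}\right\rceil,\qquad\alpha=\frac1{\sqrt{\chi B}},\qquad\frac1\lambda=200\Big(5L+\frac{\delta\sqrt n}B\Big).$$

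This is admissible because $\delta\le2L$ and $\rho'\le L$. If $M\ge1$, the bracket in (2) is

$$\lesssim\frac{L\mathcal Fb}T+\frac{\sqrt n\,\delta\mathcal F}{ST}+\frac{\sigma^2}{\theta^2SKb}\lesssim\frac1{\theta^2}\left(\sqrt{\frac{L\mathcal F\sigma^2}{SKT}}+\frac{L\mathcal F}T+\frac{\sqrt n\,\delta\mathcal F}{ST}\right).$$

If $M=0$, then $T<3b$. Smoothness gives $\|\nabla f(x^{(1)})\|^2\le2L\mathcal F\le6L\mathcal Fb/T$, which obeys the same bound.

**Case 2: the second entry is smaller.** Put $Q=\sqrt{\chi L\mathcal F\sigma^2/(KT)}$, so that $Q\le L\mathcal F/T$. Choose

$$b=12,\qquad\alpha=1,\qquad\frac1\lambda=200\Lambda+\frac{QT}{\mathcal F}.$$

Since $T\ge36$, we have $M\ge T/72$, and

$$\frac{\mathcal F}{\lambda M}\lesssim\Big(\frac LK+\rho'+\delta+\frac{\sqrt n\,\delta}S\Big)\frac{\mathcal F}T+Q .$$

For the noise terms, $\chi\sigma^2/K=Q^2T/(L\mathcal F)\le Q$ and $\chi\sigma^2L\lambda/K=Q^2T\lambda/\mathcal F\le Q$. The remaining terms in the bracket of (2) are therefore $\lesssim Q/\theta^2$. This proves (3). $\square$

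## C The Lower Bound (Proposition 5.4)

The proof assembles known ingredients. The count of parallel progress follows Woodworth et al. (2021). The odd–even split follows Arjevani & Shamir (2015) and Patel et al. (2022).

We use the chain function of Carmon et al. (2020), $F_N=\sum_{j=1}^N\psi_j$, with

$$\psi_1(x)=-\Psi(1)\Phi(x_1),\qquad\psi_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(j\ge2).$$

The functions $\Psi,\Phi$ and their first two derivatives are bounded by absolute constants, and $\Psi=0$ on $(-\infty,\frac12]$. In particular, $\nabla\psi_j(x)=0$ when $j\ge2$ and $x_{j-1}=0$. By Arjevani et al. (2023, Lemma 2):

- $F_N$ is $152$-smooth, and $F_N(0)-\inf F_N\le12N$;
- $\|\nabla F_N\|_\infty\le23$;
- $\|\nabla F_N(x)\|>1$ whenever $x_N=0$.

*Proof.* Set

$$\gamma^2=\frac{L\mathcal F}{1824N},\qquad f(x)=\frac{152\gamma^2}LF_N\Big(\frac{Lx}{152\gamma}\Big).$$

Then $f$ is $L$-smooth with gap at most $\mathcal F$, and $\|\nabla f(x)\|>\gamma$ whenever $x_N=0$.

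**Identical clients.** Let every $f_i=f$, and put $q=\min\{1,L\mathcal F/(N\sigma^2)\}$. Suppose a query has last nonzero coordinate $j<N$, with $j=0$ at the origin. The oracle multiplies coordinate $j+1$ of the gradient by an independent $\mathrm{Bernoulli}(q)/q$ variable. This is unbiased. Its variance is zero if $q=1$, and at most $529\gamma^2/q\le\sigma^2$ otherwise.

The initial gradients reveal only coordinate $1$. A client can advance its largest revealed index only when its coin succeeds, and then only by one. The advance in a round is thus at most the maximum of $S$ binomial variables with parameters $(K,q)$. The mean of this maximum is at most

$$\tau=\min\{K,\ SKq,\ \ln S+2Kq\}.$$

The last entry follows from Jensen's inequality and $\mathbb Ee^{\mathrm{Bin}(K,q)}\le e^{2Kq}$.

If $N\ge2(1+T\tau)$, Markov's inequality shows that coordinate $N$ stays hidden with probability at least $1/2$. In that case $\mathbb E\|\nabla f(\hat x)\|^2\ge L\mathcal F/(3648N)$. Using the three entries of $\tau$ in turn, the condition holds for each of

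$$N=2+2KT,\qquad N=\left\lceil4+2\sqrt{\frac{SKTL\mathcal F}{\sigma^2}}\right\rceil,\qquad N=\left\lceil4+4T\ln S+3\sqrt{\frac{KTL\mathcal F}{\sigma^2}}\right\rceil .$$

Up to absolute constants, these give the lower bounds

$$\frac{L\mathcal F}{KT},\qquad\min\{L\mathcal F,\Sigma\},\qquad\min\Big\{\frac{L\mathcal F}{T\ln(eS)},\sqrt S\,\Sigma\Big\}.$$

**Dissimilar clients.** Take $N=T+2$, use exact gradients, and build $f$ with $c_0\delta$ in place of $L$. Divide the clients into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Give one group the odd-indexed terms of $f$ and the other the even-indexed terms. Multiply each group's loss by $n$ divided by its size, a factor of at most $3$.

The client losses average to $f$. For a small absolute constant $c_0$, both $f_i$ and $f_i-f$ are $(\delta/2)$-smooth, and $\delta/2\le L$. No client holds two consecutive terms, so each round reveals at most one new coordinate. Coordinate $N$ is never revealed, which gives a lower bound of order $\delta\mathcal F/T$.

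Taking the hardest of these four instances completes the proof. $\square$
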